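# Certifying Routing Gain over Any Convex Class: Exact Constants at Fixed Confidence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun and Yang determined how many samples certify a routing gain $G$ over the fixed-activity class as the error level tends to zero. They left general convex classes and a binding shift constraint open. We settle both, and we obtain exact constants at fixed error levels. The basis is a non-asymptotic testing theorem. Any two dominated convex hypotheses can be tested with the error probabilities of a Gaussian shift whose size is a weighted Le Cam divergence between them. The theorem needs no moment condition and no least-favourable pair, and only one weight makes it true. It follows that certification over a convex class takes $(1+o(1))(z_\alpha+z_\beta)^2V/G^2$ samples, where $V$ is the extremal Hammersley–Chapman–Robbins bound of the class. On finite alphabets this holds at all levels $\alpha<1/2$, $\beta\le1/2$. On general spaces it holds once one level is below an absolute constant, and some such restriction is necessary. The proposed extremal-variance formula is false in general and true for full-dimensional classes. Under a shift of radius $\rho$, the constant for fixed activity $\pi$ is $\pi-4\rho^2/\pi$.

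## 1 Introduction

A router sends each query either to a primary advisor or to a competitor. On one query it changes correctness by an increment $Z\in\{-1,0,1\}$, and its gain is $\mathbb EZ$. A certification protocol must rarely endorse a router with no gain, and must often endorse one whose gain is at least $G$. The deployer usually knows something about the evaluation law, such as a cap on disagreements or the accuracy of the primary. Knowledge of this kind defines a convex class of laws. *How many evaluation examples does certification over such a class require?*

Sun and Yang [1] answer this when the activity $\mathbb P(Z\ne0)=\pi$ is fixed. Letting first $\delta\to0$ and then $G\to0$, they obtain $2V^\star\log(1/\delta)/G^2$ for one-sided certification and $8V^\star\log(1/\delta)/G^2$ for the two-sided problem. Here $V^\star=\pi$ is the largest variance of a mean-zero law in the class. They ask whether this extremal-variance bridge extends to all convex classes, and what happens when the $\rho$-constraint binds.

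**Thesis: one divergence sets the sample size.** The relevant quantity is the Fisher information of a segment joining a null law to an alternative law. It must be evaluated at a point in the middle third of the segment that depends on the two error levels. At high confidence, no pair of convex hypotheses is harder than the Gaussian pair with the same least information.

**Findings in brief.** The factor $2\log(1/\delta)$ becomes the squared normal quantile $z_\delta^2$, and $V^\star$ becomes a possibly smaller constant $V$. On the anchor instance of [1], the leading-order one-sided requirement falls from 449 examples to 203.

**Proof status.** All results are proved in the appendices. The absolute constant $g_0$ below is not computed. It plays no role for finite alphabets in Theorem 2, and that is the setting of [1].

### Contributions

1. **A Gaussian error bound for arbitrary convex hypotheses** (Theorem 1). It is non-asymptotic, and its weight is unique (Proposition 2).
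2. **The sharp constant for every convex class** (Theorem 2). The formula is uniform in the error levels, so it covers fixed confidence as well as the iterated limit of [1].
3. **A resolution of the bridge question** (Proposition 1). On a finite alphabet the bridge holds exactly when no control variate lowers the worst-case variance.
4. **The binding $\rho$-regime** (Corollary 1), with or without a downside budget.

## 2 Related Work

### 2.1 Certification of routing gain

The closest work is [1]. Its general-form theorems assume a least-favourable pair and concern the limit $\delta\to0$. We replace that assumption by convexity and allow $\delta$ to stay fixed.

### 2.2 Testing convex hypotheses

Let $h^2=\inf\int(\sqrt p-\sqrt q)^2$ over null–alternative pairs. The theorem of Le Cam and Birgé [2, 3] gives a test with both errors at most $e^{-mh^2/2}$; see [4] for a convex-programming treatment. On finite alphabets, the Stein and Chernoff exponents of convex hypotheses are those of the hardest pair [5]. These results do not determine the constant at a fixed level. For simple hypotheses, [6] gives the sample size up to constant factors. Our divergence belongs to the family studied by Györfi and Vajda [7].

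### 2.3 Linear functionals over convex classes

Donoho and Liu [8], Juditsky and Nemirovski [9], and Polyanskiy and Wu [10] show that two-point bounds are tight up to constant factors. We borrow from [9, 10] the use of a minimax theorem to turn a two-point bound into a statistic. Our $V$ is a local form of the $\chi^2$ modulus in [10]. For Gaussian noise see Donoho [11], and for local one-sided bounds at a fixed law see Rieder [12].

### 2.4 Finite-sample concentration

Our score extends Catoni's logarithmic influence function [13] to unequal levels. Van Parys and Zwart [14] study moment classes, with leading constants that are sharp as the level tends to zero. Valid intervals of asymptotically Gaussian width are known for a bounded mean; see [15] and its references. Our randomization is modelled on the zero-bias transform of Goldstein and Reinert [16], combined with the classical Cornish–Fisher skewness correction.

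## 3 A Certification Theory for Convex Classes

### 3.1 Formal setup and the central divergence

An observation lies in a measurable space $\mathcal X$. It may be the increment $Z$ alone or a whole evaluation row, including a continuous gate. All laws in a problem are dominated by one $\sigma$-finite measure, and we identify them with their densities. Let $\varphi$ and $\overline\Phi$ be the standard normal density and upper tail, and define $z_\alpha$ by $\overline\Phi(z_\alpha)=\alpha$.

**Definition 1 (Sample size and divergence).** Let $H_0,H_1$ be nonempty convex sets of laws, and let $\alpha,\beta\in(0,\frac12]$, not both $\frac12$. Write $m^\star$ for the least number of i.i.d. observations for which some randomized test has error at most $\alpha$ throughout $H_0$ and at most $\beta$ throughout $H_1$. Put
$$g=z_\alpha+z_\beta,\qquad s=\frac{z_\alpha}{g},\qquad w=\frac{1+s}{3},$$
$$I_w(p,q)=\int\frac{(q-p)^2}{wp+(1-w)q},\qquad I_w=\inf_{p\in H_0,\;q\in H_1}I_w(p,q).$$

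Deciding $H_1$ is called *certifying*. The one-sided criterion of [1] is $(\alpha,\beta)=(\delta,\frac12)$, and the two-sided criterion is $(\delta,\delta)$.

### 3.2 The Gaussian error bound

The laws $N(0,1)$ and $N(a,1)$, $a>0$, can be tested at levels $(\alpha,\beta)$ exactly when $a\ge g$. The corresponding condition suffices for all convex hypotheses.

**Theorem 1 (Gaussian error bound).** There is an absolute constant $g_0$ such that the following hold whenever $g\ge g_0$.

**(a) Poisson sample size.** If $nI_w\ge g^2$, some test using a Poisson$(n)$ number of observations has errors at most $\alpha$ on $H_0$ and at most $\beta$ on $H_1$.

**(b) Fixed sample size.** If $0<I\le\min\{I_w,1/100\}$, then
$$m^\star\le\Big(1+3\sqrt{I\log(1/I)}\Big)^3\,\frac{g^2}{I}.$$

**(c) Exactness.** Consider any sequence of such problems in which some pairs $p\in H_0$, $q\in H_1$ satisfy $I_w(p,q)/I_w\to1$ and $\|dq/dp-1\|_\infty\to0$. Then $m^\star=(1+o(1))g^2/I_w$.

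*Proof sketch.* Duality gives one bounded statistic that separates all pairs. A logarithmic transform of it satisfies both Chernoff inequalities with a fourth-moment term to spare. A single size-biased random perturbation removes skewness and lattice effects, and the spare term pays for the remaining error of normal approximation. Full proofs are in Appendices B–D. ∎

Hellinger distance cannot play this role, although $2h^2\le I_{1/2}\le4h^2$. For $p=(\eta,1-\eta,0)$ and $q=(0,1-\eta,\eta)$, the optimal equal errors under Poisson sampling are $\frac12e^{-nh^2/2}>\overline\Phi(\sqrt{nh^2})$.

### 3.3 The sharp class constant

Let $\mathcal C$ be a convex class and $\theta:\mathcal C\to\mathbb R$ an affine functional, such as the gain $\mathbb E_\mu Z$. Let $\tau$ be an interior point of $\theta(\mathcal C)$, and put $\mathcal C_\tau=\{\mu\in\mathcal C:\theta(\mu)=\tau\}$. Certification is the problem
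$$H_0=\{\mu\in\mathcal C:\theta(\mu)\le\tau\},\qquad H_1=\{\mu\in\mathcal C:\theta(\mu)\ge\tau+G\}.$$
Define the extremal Hammersley–Chapman–Robbins bound
$$V_\tau=\sup_{p\in\mathcal C_\tau,\ q\in\mathcal C,\ q\ne p}\frac{(\theta(q)-\tau)^2}{\chi^2(q\|p)}.$$
It is positive because $\tau$ is interior. For the routing gain, Cauchy–Schwarz gives
$$V_\tau\le V^\star_\tau:=\sup_{p\in\mathcal C_\tau}\operatorname{Var}_pZ\le1.$$

**Theorem 2 (Sharp constant for every convex class).** Suppose $V_\tau<\infty$. As $G\to0$,
$$\boxed{\,m^\star=(1+o(1))\,\frac{(z_\alpha+z_\beta)^2\,V_\tau}{G^2}\,}$$
uniformly over $\alpha,\beta\in(0,\frac12]$ with $g\ge g_0$. If $\mathcal X$ is finite, $g_0$ may be replaced by any positive number.

*Proof sketch.* Convexity gives $I_w\ge(1-O(G))G^2/V_\tau$, so Theorem 1 applies. A nearly extremal segment gives the lower bound. See Appendix D. ∎

Since $z_\delta^2\sim2\log(1/\delta)$, the constants in the normalization of [1] are $2V_\tau$ (one-sided) and $8V_\tau$ (two-sided). This holds however $G$ and $\delta$ tend to zero.

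### 3.4 The extremal-variance bridge

**Proposition 1 (When the bridge holds).** Let $\mathcal X$ be finite and $\theta(\mu)=\mathbb E_\mu Z$. Let $\mathcal U$ be the set of functions $f$ with $\mathbb E_\mu f=\theta(\mu)$ for all $\mu\in\mathcal C$.

**(a)** $V_\tau=\inf_{f\in\mathcal U}\sup_{p\in\mathcal C_\tau}\operatorname{Var}_pf$. In particular, $V_\tau=V_\tau^\star$ if $\mathcal C$ has nonempty interior in the simplex.

**(b)** For the class $\{\mu:\mu(-1)=u\}$ on $\{-1,0,1\}$, with $0<u<\frac12$,
$$V_0^\star=2u,\qquad V_0=\frac{u(1-2u)}{1-u}.$$

The proposed constant $8V^\star$ can therefore be too large by an arbitrary factor, even on three letters.

### 3.5 Scope: the weight and the level restriction

**Proposition 2 (Necessity of the hypotheses).**

**(a)** For every $(\alpha,\beta)$ with $g>0$, the implication in Theorem 1(a) is false if $w$ is replaced by any other weight in $[0,1]$.

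**(b)** There is a convex class on a countable alphabet, with $\theta(\mu)=\mathbb E_\mu Z$ and $Z\in\{-1,1\}$, for which the formula of Theorem 2 fails at $\alpha=\beta=1/8$.

Both propositions are proved in Appendix E.

## 4 Methods

### 4.1 The score

For $s\in[0,1]$ define
$$P_s(y)=y+\frac{1+s}{6}y^2,\qquad \ell_s(y)=\frac{\log(1+sP_s(y))}{s},\qquad \psi_s(y)=\frac{\ell_s(y)-\ell_{1-s}(-y)}2,$$
with $\ell_0=P_0$. The logarithm is defined because $1+sP_s\ge\frac14$.

### 4.2 The certification protocol

Exchanging the hypotheses replaces $(s,w)$ by $(1-s,1-w)$, so assume $s\ge\frac12$. Let $b$ be the absolute constant fixed in Appendix C.

1. Choose $f:\mathcal X\to[-3,3]$ such that
$$\mathbb E_q\Big[f-\frac{1-w}2f^2\Big]-\mathbb E_p\Big[f+\frac w2f^2\Big]\ge\frac{I_w}2\quad\text{for all }p\in H_0,\ q\in H_1.\tag{1}$$
Put $A=n\sup_{p\in H_0}\mathbb E_pP_s(f)$ and $t=A+sg^2/2$.
2. Draw a Poisson$(n)$ number of observations $X_i$. Put $Y_i=\psi_s(f(X_i))$ and $Q=\sum_iY_i^2$.
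3. Pick an index $J$ with probabilities $Y_j^2/Q$. Let $W$ be an independent sum of two independent uniforms on $[-\frac12,\frac12]$. Put
$$S=\sum_iY_i+Y_J\Big(W+\frac16\Big),\tag{2}$$
with $S=0$ if $Q=0$.
4. **Certify** if $S+b\mathbf 1\{Q\le b\}\ge t$. Otherwise **refuse**.

## 5 Case Study: Distribution Shift

### 5.1 The binding $\rho$-regime

For a law $\mu$ on $\{-1,0,1\}$, the robust gain is $\inf\{\mathbb E_\nu Z:\mathrm{TV}(\nu,\mu)\le\rho\}$, where $\nu$ ranges over all laws on these letters.

**Corollary 1 (Robust certification).** Let $0\le2\rho<\pi<1$, $\alpha<\frac12$ and $\beta\le\frac12$. As $G\to0$, testing robust gain $\le0$ against robust gain $\ge G$ takes $(1+o(1))g^2V_{2\rho}/G^2$ samples, with the following constants.

| Class | $V_{2\rho}$ |
|---|---|
| Activity $=\pi$ | $\pi-4\rho^2/\pi$ |
| Activity $\le\pi$ | $\pi-4\rho^2$ |
| Activity $\le\pi$ and downside budget $\mu(-1)\le u$, $u>0$ | $\min\{\pi,2u+2\rho\}-4\rho^2$ |

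*Proof.* If $\mu(1)\ge\rho$, the robust gain is $\mathbb E_\mu Z-2\rho$. Otherwise both quantities are nonpositive. So this is Theorem 2 with $\tau=2\rho$.

In the first class, $\mathcal C_\tau$ consists of $p=(\frac{\pi-\tau}2,1-\pi,\frac{\pi+\tau}2)$. A law $q$ of mean $\tau+\Delta$ has $\chi^2(q\|p)=\pi\Delta^2/(\pi^2-\tau^2)$. The other two classes have nonempty interior, and on $\mathcal C_\tau$ the variance is $2\mu(-1)+\tau-\tau^2$. Apply Proposition 1(a). ∎

Fixed and capped activity thus have the same constant only when $\rho=0$. At the anchor of [1] ($\pi=0.12$, gain $0.04$, $\delta=0.05$, $\rho=0$), the leading terms are 203 one-sided and 812 two-sided. The corresponding leading terms in [1] are 449 and 1,797.

### 5.2 A shift with no finite variance bound

Theorem 1 also covers problems with $V_\tau=\infty$. Let the gate be uniform on $[-1,1]$, let $Z\in\{-1,1\}$, and let the conditional gain $\eta(x)$ at gate value $x$ be 1-Lipschitz. Suppose deployment concentrates at $x=0$, so that $\theta=\eta(0)$, and take $\tau=0$. For $G\le1$ and $\bar\eta=w\eta_p+(1-w)\eta_q$,
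$$I_w(p,q)=\frac12\int_{-1}^1\frac{(\eta_q-\eta_p)^2}{1-\bar\eta^2}\,dx\ge\frac12\int(G-2|x|)_+^2\,dx=\frac{G^3}6.$$
The pair $\eta_p,\eta_q=G/2\mp(G/2-|x|)_+$ attains this asymptotically. Theorem 1(c) gives $m^\star\sim6g^2/G^3$ for $g\ge g_0$.

### 5.3 Limitations

(i) On infinite alphabets we do not determine whether $\delta=0.05$ is covered. (ii) Theorem 2 needs an interior threshold, and its $o(1)$ depends on the class. (iii) When rare observations separate the hypotheses, the Le Cam–Birgé bound can be better than Theorem 1. (iv) Observations are i.i.d., and the router is fixed before evaluation.

## 6 Conclusion

At high confidence, convexity alone gives Gaussian error probabilities in terms of the divergence $I_w$. This determines the certification constant for general convex classes, corrects the extremal-variance bridge, and gives the constant under shift. The smallest admissible $g_0$ remains open.

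## Overview of the Technical Appendices

Appendix A collects tools. Appendix B proves the central tail inequality. Appendix C proves Theorem 1(a,b). Appendix D proves Theorem 1(c) and Theorem 2. Appendix E proves Propositions 1 and 2.

## Appendix A: Notation and standard tools

We use two standard results.

- **Sion's minimax theorem** [17]. Let $\mathcal K,\mathcal L$ be convex subsets of topological vector spaces, with $\mathcal K$ compact. If $F$ is concave and upper semicontinuous on $\mathcal K$, and convex and lower semicontinuous on $\mathcal L$, then $\max_{\mathcal K}\inf_{\mathcal L}F=\inf_{\mathcal L}\max_{\mathcal K}F$.
- **Poisson identities** [18]. Let $\Pi$ be a Poisson process of finite intensity $\nu$. For bounded $k$, $\mathbb E\exp\sum_{y\in\Pi}k(y)=\exp\int(e^k-1)\,d\nu$. For integrable $k$, Mecke's formula states that $\mathbb E\sum_{y\in\Pi}k(y,\Pi)=\int\mathbb Ek(y,\Pi+\delta_y)\,d\nu(y)$.

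For complex $\lambda$ put $e_\lambda(y)=\int_0^ye^{\lambda\xi}d\xi$.

**Lemma 1 (Score inequality).** There are absolute constants $M,\gamma>0$ such that, for $s\in[0,1]$ and $|y|\le3$,
$$|\psi_s(y)|\le M|y|/3,\qquad \psi_{1-s}(-y)=-\psi_s(y),\qquad e_s(\psi_s(y))+\gamma\psi_s(y)^4\le P_s(y).$$

*Proof.* The first two claims follow from the definition and $1+sP_s\ge\frac14$. Direct differentiation gives
$$(\ell_s-\psi_s)'(y)=\frac{(1+s)(2-s)\,y^3}{36\,[1+sP_s(y)]\,[1+(1-s)P_{1-s}(-y)]}.$$
The denominator is uniformly bounded, so $\ell_s(y)-\psi_s(y)\ge cy^4$ for an absolute $c>0$. Also $e_s(\ell_s(y))=P_s(y)$, and $e_s'$ is uniformly bounded below on bounded sets. Hence $P_s(y)-e_s(\psi_s(y))\ge c'y^4\ge\gamma\psi_s(y)^4$. ∎

## Appendix B: From a Chernoff bound to a Gaussian tail

Let the $Y_i$ be the points of a Poisson process with finite intensity $\nu$ on $[-M,M]$. Define $Q$ and $S$ as in §4.2. For $s\in[0,1]$ and $x\ge0$ put
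$$v=\int y^2d\nu,\qquad R=\int y^4d\nu,\qquad T=S-\int e_s\,d\nu-\gamma R-x.$$

**Lemma 2 (Gaussian tail).** For each $b\ge0$ there is $v_0(b)$ such that, for all $\nu,s,x$ with $\max\{v,x\}\ge v_0(b)$,
$$\mathbb P\big(T+b\mathbf 1\{Q\le b\}\ge0\big)\le\overline\Phi\big(\sqrt{2sx}\big).$$

No upper bound on the variance $v$ is assumed.

*Proof.* Write $z=\sqrt{2sx}$. Positive constants $c,C$ and implied constants depend only on $M,\gamma,b$.

Let $T_0$ be $T$ without the last term of (2). Then $|T-T_0|\le2M$, and $\mathbb Ee^{\lambda T_0}=e^{K(\lambda)}$, where
$$K(\lambda)=\lambda\Big[\int(e_\lambda-e_s)\,d\nu-x-\gamma R\Big].$$

*Step 1 (cases settled by Markov's inequality).* For real $\lambda\in[s,2]$ we have $e_\lambda(y)-e_s(y)\le C_1(\lambda-s)y^2$, so
$$\mathbb P(T\ge-b)\le C\exp\big(\lambda[C_1(\lambda-s)v-x-\gamma R]\big).\tag{3}$$
Recall that $\overline\Phi(z)\ge ce^{-z^2/2}/(1+z)$.

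If $v$ is bounded by a constant and $x$ is sufficiently large, then $\lambda=2$ makes (3) at most $\overline\Phi(\sqrt{2x})\le\overline\Phi(z)$. It therefore suffices to treat all $x\ge0$ and sufficiently large $v$.

Fix a large constant $B\ge2$. If $z\ge B(1+s\sqrt v)$, then $\lambda=2s$ bounds (3) by $Ce^{-3z^2/4}\le\overline\Phi(z)$. Assume from now on that
$$z<B(1+s\sqrt v).\tag{4}$$

Let $\varepsilon>0$ be a small constant, chosen in Step 7. If $R\ge\varepsilon v$, take $\lambda=s+\eta$ with $\eta=\min\{1,\gamma\varepsilon/(2C_1)\}$. Then (3) is at most $Ce^{-z^2/2-\eta\gamma\varepsilon v/2}$. By (4), this is at most $\overline\Phi(z)$ for large $v$.

It remains to treat $0<r:=R/v<\varepsilon$. The constants below do not depend on $\varepsilon$ once it is small enough.

*Step 2 (the comparison Gaussian).* Put
$$\kappa=\int y^3d\nu,\qquad \sigma^2=2\int\!\!\int_0^y\xi e^{s\xi}\,d\xi\,d\nu(y),\qquad \omega=e^{K(s)}=e^{-s(x+\gamma R)}.$$
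Cauchy–Schwarz gives $\int|y|^3d\nu\le v\sqrt r$. Thus $|\kappa|\le v\sqrt r$ and $\sigma^2=v(1+O(\sqrt r))\in[v/2,2v]$. Define
$$K_1(\lambda)=\lambda\Big[\frac{\sigma^2}2(\lambda-s)-x-\gamma R\Big],\qquad \zeta=\frac{x+\gamma R}\sigma+\frac{s\sigma}2,\qquad d=\zeta-s\sigma.$$
Then $K_1$ is the cumulant function of $N(-\sigma\zeta,\sigma^2)$, which gives $[0,\infty)$ probability $\overline\Phi(\zeta)$. Also $\zeta^2-d^2=2s(x+\gamma R)$, so $\omega\varphi(d)=\varphi(\zeta)$.

From now on $\lambda=s+iu$ with $u$ real. We have $e^{K_1(\lambda)}=\omega e^{-i\sigma du-\sigma^2u^2/2}$. Expanding $e^{iu\xi}$ to second order inside $e_\lambda$ gives
$$K(\lambda)-K_1(\lambda)=\lambda E,\qquad E=-\frac{\kappa u^2}6+O\big(R(u^2+|u|^3)\big).\tag{5}$$

*Step 3 (decay).* Put $U=(2r)^{-1/2}\ge1$. Then $\int_{|y|\le1/U}y^2d\nu\ge v-U^2R=v/2$.

For $0\le a\le U^2$ let $F(\lambda,a)=\mathbb Ee^{\lambda T_0-aQ}$. Its modulus is $\omega e^{-A_0-A_1}$, where
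$$A_0=\int(1-e^{-ay^2})e^{sy}d\nu,\qquad A_1=\int(1-\cos uy)e^{sy-ay^2}d\nu.$$
Both integrands are nonnegative. Restricting them to $|y|\le1/U$ gives
$$A_0\ge cva,\qquad\text{and}\qquad A_1\ge cvu^2\ \text{ when }|u|\le U.\tag{6}$$

*Step 4 (an auxiliary variable).* Given the points, let $T'$ equal $T_0+W/U$ with probability $e^{-U^2Q}$, and let it equal $T$ otherwise. The probability in the lemma exceeds $\mathbb P(T'\ge0)$ by at most
$$\mathbb E[e^{-U^2Q};T\ge0]+\mathbb P(T\ge-b,\ Q\le b)\le Ce^{bU^2}F(s,U^2)\le C\omega r.\tag{7}$$
The last inequality uses (6) and the fact that $v$ is large.

Put $\widehat W(\xi)=\mathbb Ee^{\xi W}=(2\sinh(\xi/2)/\xi)^2$ and $k(\xi)=e^{\xi/6}\widehat W(\xi)$. Since $(1-e^{-U^2Q})/Q=\int_0^{U^2}e^{-aQ}da$, Mecke's formula gives
$$\Lambda(\lambda):=\mathbb Ee^{\lambda T'}=F(\lambda,U^2)\widehat W(\lambda/U)+\int_0^{U^2}F(\lambda,a)\int y^2e^{\lambda y-ay^2}k(\lambda y)\,d\nu\,da.\tag{8}$$

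*Step 5 (low frequencies, $|u|\le U$).* Let $B_j=\int y^je^{\lambda y-ay^2}d\nu$. The bound $|e^{\lambda y-ay^2}-1|\le C(|\lambda|+\sqrt a)|y|$ gives
$$B_2=v+O\big(v\sqrt r(|\lambda|+\sqrt a)\big),\qquad B_3=\kappa+O\big(R(|\lambda|+\sqrt a)\big).$$
Also $k(\lambda y)=1+\lambda y/6+O(|\lambda y|^2)$. The inner integral in (8) is therefore
$$\Big(1+\frac{\lambda\kappa}{6v}\Big)B_2+O\big(|\lambda|R(|\lambda|+\sqrt a)\big).$$
Since $\partial_aF=-FB_2$, we have $\int_0^{U^2}FB_2\,da=e^{K}-F(\lambda,U^2)$. By (6), $|F(\lambda,U^2)|\le C\omega re^{-cvu^2}$. Its total coefficient in (8) is $\widehat W(\lambda/U)-1-\lambda\kappa/(6v)=O(|\lambda|)$. Integrating the remainder with (6) gives
$$\Lambda=e^K\Big(1+\frac{\lambda\kappa}{6v}\Big)+O\big(|\lambda|\,\omega re^{-cvu^2}\big).$$
Here and below, polynomial factors in $\sqrt v|u|$ are absorbed by decreasing $c$.

Both $|e^K|$ and $|e^{K_1}|$ are at most $\omega e^{-cvu^2}$. Taylor's formula along the segment from $K_1$ to $K$ gives
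$$|e^K-e^{K_1}|\le|\lambda E|\,\omega e^{-cvu^2},\qquad |e^K-e^{K_1}(1+\lambda E)|\le|\lambda E|^2\omega e^{-cvu^2}.$$
By (5), $|E|\le C\sqrt r\,vu^2(1+|u|)$. Also $\kappa/v=\kappa/\sigma^2+O(r)$. Combining these estimates,
$$\frac{\Lambda-e^{K_1}}\lambda=\frac\kappa6\Big(\frac1{\sigma^2}-u^2\Big)e^{K_1}+O\big(\omega re^{-cvu^2}\big).\tag{9}$$

*Step 6 (high frequencies and inversion).* Let $|u|>U$. The identity
$$y^2|\widehat W(\lambda y)|=\frac{2(\cosh sy-\cos uy)}{|\lambda|^2}$$
bounds the inner integral in (8) by $C(v+A_1)/u^2$. Since $A_1e^{-A_1}\le1$, the second term of (8) has modulus at most
$$\frac{C\omega}{u^2}\int_0^\infty(v+1)e^{-cva}da\le\frac{C\omega}{u^2}.$$
The first term has modulus at most $C\omega e^{-cvU^2}U^2/u^2\le C\omega/u^2$.

In this range we also have $|e^{K_1}|\le C\omega/u^2$, and the main term of (9) is $O(\omega|u|^{-3})$. So the left side of (9) and its main term each integrate to $O(\omega U^{-2})=O(\omega r)$ over $|u|>U$.

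Both transforms are integrable, so both laws are continuous. Laplace inversion for $s>0$, or the Gil-Pelaez formula for $s=0$, gives
$$\mathbb P(T'\ge0)-\overline\Phi(\zeta)=\frac1{2\pi}\int_{\mathbb R}\frac{\Lambda(\lambda)-e^{K_1(\lambda)}}\lambda\,du,$$
where $\pi$ is the circle constant. The main term of (9) contributes
$$\frac{\kappa\omega}{6\sigma^3}\big(\varphi(d)+\varphi''(d)\big)=\frac{\kappa}{6\sigma^3}d^2\varphi(\zeta).$$
Together with (7), this proves
$$\mathbb P\big(T+b\mathbf 1\{Q\le b\}\ge0\big)\le\overline\Phi(\zeta)+C\sqrt{r/v}\;d^2\varphi(\zeta)+C\omega r.\tag{10}$$

*Step 7 (absorbing the errors).* Let $\Gamma=\overline\Phi(z)-\overline\Phi(\zeta)$. We bound it below in two ways.

First, $\zeta^2\ge z^2+d^2$ and $0<\zeta\le\sigma+|d|\le C\sqrt v(1+|d|)$. Hence
$$\Gamma\ge\frac{\varphi(z)-\varphi(\zeta)}\zeta\ge\frac{(e^{d^2/2}-1)\varphi(\zeta)}\zeta\ge\frac{c\,d^2\varphi(\zeta)}{\sqrt v}.$$

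Second, the AM–GM inequality gives $\zeta\ge z+\gamma R/\sigma\ge z+\Delta$, where $\Delta=\min\{1,\gamma R/(B\sqrt v)\}$. By (4), $z\Delta\le B+s\gamma R$. Hence
$$\Gamma\ge\Delta\varphi(z+\Delta)\ge c\omega\Delta\ge c\omega r\min\{1/\varepsilon,\sqrt v\}.$$

The two errors in (10) therefore total at most $C(\sqrt\varepsilon+v^{-1/2})\Gamma$. Choose $\varepsilon$ small and then $v$ large. The right side of (10) is then at most $\overline\Phi(z)$. ∎

## Appendix C: Proof of the Gaussian error bound

*Step 1 (existence of $f$).* Consider the left side of (1) on the weak-star compact ball $\|f\|_\infty\le3$. It is affine and $L^1$-continuous in $(p,q)$. It is concave and weak-star upper semicontinuous in $f$, because $\mathbb E_pf^2=\sup_{k\in L^\infty}\mathbb E_p[2kf-k^2]$.

For a fixed pair its maximum is $I_w(p,q)/2$, attained at $f=(q-p)/(wp+(1-w)q)$. This function lies in the ball because $w\in[\frac13,\frac23]$. Sion's theorem gives (1).

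*Step 2 (reduction to Lemma 2).* The $Y_i$ form a Poisson process on $[-M,M]$. Call its intensity $\nu$. Under $H_0$, Lemma 1 gives $\int(e_s(y)+\gamma y^4)\,d\nu\le A$. Therefore
$$S-t\le T,\qquad\text{with }x=sg^2/2\text{ and }\sqrt{2sx}=z_\alpha.$$

Under $H_1$, (1) and $nI_w\ge g^2$ give $n\mathbb E_qP_{1-s}(-f)\le-A-g^2/2$. Let $\widetilde T$ be the variable of Appendix B for the points $-Y_i=\psi_{1-s}(-f(X_i))$, with parameters $1-s$ and $\tilde x=(1-s)g^2/2$. Reflecting the points replaces $S$ by $-S$. Lemma 1 now gives
$$t-S\le\widetilde T,\qquad\text{with }\sqrt{2(1-s)\tilde x}=z_\beta.$$

*Step 3 (type II error and the choice of $b$).* Put $v_*=v_0(0)$. Refusal implies $\widetilde T\ge0$. If $\max\{v,\tilde x\}\ge v_*$, Lemma 2 bounds its probability by $\beta$.

Otherwise $v<v_*$ and $\beta\ge\overline\Phi(\sqrt{2v_*})$. Refusal implies $Q>b$ or $\widetilde T\ge b$. Since $\mathbb EQ=v$ and $\mathbb Ee^{\widetilde T}\le e^{2M+C_1v}$, its probability is at most
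$$v_*/b+e^{2M+C_1v_*-b}.$$
Fix an absolute $b$ that makes this at most $\overline\Phi(\sqrt{2v_*})$.

*Step 4 (type I error).* Choose $g_0\ge6$ with $g_0^2/4\ge v_0(b)$. Since $s\ge\frac12$, we have $x\ge v_0(b)$. Lemma 2 bounds the certification probability under $H_0$ by $\alpha$. This proves (a).

*Step 5 (fixed sample size).* Put $\epsilon=3\sqrt{I\log(1/I)}\le1$. Multiply both quantiles by $1+\epsilon$, which leaves $w$ unchanged, and apply (a) with $n=(1+\epsilon)^2g^2/I$. If the Poisson size exceeds $(1+\epsilon)n$, certify without sampling.

This modification cannot increase the type II error. By the Poisson Chernoff bound, it increases the type I error by at most
$$e^{-\epsilon^2n/3}\le I^{3g^2}\le\epsilon e^{-2g^2}.$$
Since $3\le z_\alpha\le g$, the available slack is
$$\alpha-\overline\Phi((1+\epsilon)z_\alpha)\ge\epsilon z_\alpha\varphi(2z_\alpha)\ge\epsilon e^{-2g^2}.$$
This proves (b). ∎

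## Appendix D: The lower bound and the sharp constants

**Lemma 3 (Two-point bound, uniform in the levels).** Consider a sequence of distinct pairs $q=p(1+k)$ with $\|k\|_\infty\to0$, and levels with $g$ bounded away from zero. Testing $p$ against $q$ requires at least $(1-o(1))g^2/\mathbb E_pk^2$ observations.

*Proof.* Suppose not. Then for some $\epsilon\in(0,1)$, along a subsequence, $m=\lfloor a^2/\mathbb E_pk^2\rfloor$ observations suffice, where $a=(1-\epsilon)g$. Pass to a further subsequence on which $g$ has a limit in $(0,\infty]$ and $s\to s_*$.

Suppose the limit of $g$ is finite. The Lindeberg central limit theorem makes the log-likelihood ratio asymptotically $N(\mp a^2/2,a^2)$ under the two laws. The Neyman–Pearson lemma then forces $g\le a$ in the limit, a contradiction.

Suppose $g\to\infty$, and put $p_*=p(1+s_*k)$. Under $p_*^{\otimes m}$, the log-likelihood ratio against $p^{\otimes m}$ has mean $(s_*^2+o(1))a^2/2$ and variance $O(a^2)$. If the test certifies with probability at least $\frac12$ under $p_*$, Chebyshev's inequality and a change of measure give
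$$\alpha\ge\tfrac14\exp\big(-(s_*^2+o(1))a^2/2\big).$$
For $s_*>0$ this contradicts $\alpha\le e^{-s^2g^2/2}$.

Comparing with $q$ in the same way, refusal with probability at least $\frac12$ is impossible when $s_*<1$. One of the two events occurs infinitely often. The first always occurs if $s_*=1$, and the second always occurs if $s_*=0$. Every case gives a contradiction. ∎

**Proof of Theorem 1(c).** With $k=dq/dp-1$, we have $I_w\sim I_w(p,q)\sim\mathbb E_pk^2\to0$. Combine part (b) with Lemma 3. ∎

**Proof of Theorem 2.** Fix $\mu_-,\mu_+\in\mathcal C$ with $\theta(\mu_-)<\tau<\theta(\mu_+)$, and put $D=\tau-\theta(\mu_-)$.

*Step 1 (upper bound).* Take $p\in H_0$ and $q\in H_1$. The points at levels $\tau$ and $\tau+G$ on their segment form a pair that is a convex combination of $(p,q)$, $(p,p)$ and $(q,q)$. The divergence is jointly convex, so passing to that pair does not increase it. We may thus assume $\theta(p)=\tau$ and $\theta(q)=\tau+G$.

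For $\bar p=wp+(1-w)q$ we have $\chi^2(q\|\bar p)=w^2I_w(p,q)$ and $\theta(q)-\theta(\bar p)=wG$. Mix both $\bar p$ and $q$ with $\mu_-$, keeping weight $\eta=D/(D+(1-w)G)$ on the original laws. The first mixture lies in $\mathcal C_\tau$. The gap becomes $\eta wG$, and the $\chi^2$ divergence is at most $\eta w^2I_w(p,q)$. Hence $V_\tau\ge\eta G^2/I_w(p,q)$, and
$$I_w\ge I:=\frac{G^2}{V_\tau(1+G/D)}.\tag{11}$$
Theorem 1(b) gives the upper bound uniformly over $g\ge g_0$.

*Step 2 (lower bound).* Choose $(p_0,q_0)$ nearly attaining $V_\tau$, and put $\Delta=\theta(q_0)-\tau\ne0$. Using $\mu_\pm$, choose a mixture $\bar\mu\in\mathcal C_\tau$ that gives positive weight to both $p_0$ and $q_0$. Put $p=(1-\eta)p_0+\eta\bar\mu$ with $\eta\in(0,1)$.

For small $G$, the law $q=p+G(q_0-p_0)/\Delta$ belongs to $H_1$. It has the form $p(1+k)$, with $\|k\|_\infty=O(G)$ and
$$\mathbb E_pk^2\le\frac{G^2\chi^2(q_0\|p_0)}{(1-\eta)\Delta^2}.$$
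Apply Lemma 3. Then let $\eta\to0$ and let the pair approach the supremum.

*Step 3 (all levels on a finite alphabet).* It remains to prove the upper bound for $g$ in a compact subset of $(0,\infty)$. By monotonicity of $m^\star$ and a finite grid, we may fix $(\alpha,\beta)$. Discard letters that no law in $\mathcal C$ charges.

Increase both quantiles by $\epsilon>0$, and let $g,s,w$ refer to the increased values. Take $n=g^2/I$, with $I$ from (11), and define $f,t,Y_i$ as in §4.2. Certify when $\sum_iY_i\ge t$.

There is $p\in\mathcal C_\tau$ with full support. For some $\eta=O(G)$, the law $q=(1-\eta)p+\eta\mu_+$ lies in $H_1$. Inequality (1) gives $0\le6\eta-\mathbb E_pf^2/6$. Hence $\max|f|\to0$, and all possible values of $Y_i$ tend to zero uniformly.

On these values, $e_s(y)\ge y+(1-o(1))sy^2/2$. Put $x=sg^2/2>0$. Under any null law, $\sum_iY_i-t$ has variance $v$ and mean at most
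$$-x-(1-o(1))sv/2\le-(1-o(1))(z_\alpha+\epsilon)\sqrt v.$$
Take any sequence of null laws. Along a subsequence, either $v\to0$ or $v$ is bounded away from zero. In the first case Chebyshev's inequality sends the error to zero. In the second, the central limit theorem for compound Poisson sums with vanishing jumps bounds the limiting error by $\overline\Phi(z_\alpha+\epsilon)<\alpha$.

Reflection handles the type II error. Finally, the Poisson size exceeds $(1+\epsilon)n$ with probability tending to zero. Let $\epsilon\to0$. ∎

## Appendix E: The bridge and the counterexamples

**Proof of Proposition 1.** (a) Cauchy–Schwarz gives $V_\tau\le\sup_{\mathcal C_\tau}\operatorname{Var}_pf$ for every $f\in\mathcal U$.

For the converse, discard uncharged letters and put $L(p)=\inf_{f\in\mathcal U}\mathbb E_p(f-\tau)^2$. By Sion's theorem, the right side of (a) is the maximum of $L$ on the closure of $\mathcal C_\tau$. The slice $\mathcal C_\tau$ meets the relative interior of $\mathcal C$, and $L$ is concave and nonnegative. So this maximum is approached at relative interior points $p$ of $\mathcal C$ lying in the slice.

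Such a $p$ has full support. For the minimizing $f$, the function $f-\tau$ is orthogonal in $L^2(p)$ to every function that has mean zero throughout $\mathcal C$. Thus $(f-\tau)p$ lies in the linear span of $\mathcal C$, and it has total mass zero. Therefore $q=p(1+\eta(f-\tau))\in\mathcal C$ for small $\eta$. This law has $\theta(q)-\tau=\eta L(p)$ and $\chi^2(q\|p)=\eta^2L(p)$, so $V_\tau\ge L(p)$.

If $\mathcal C$ has nonempty interior, then $\mathcal U=\{Z\}$.

(b) The slice $\mathcal C_0$ consists of $p=(u,1-2u,u)$, whose variance is $2u$. Every $q\in\mathcal C$ has the form $p+(0,-\Delta,\Delta)$. Its mean is $\Delta$, and $\chi^2(q\|p)=\Delta^2\big(1/u+1/(1-2u)\big)$. ∎

**Proof of Proposition 2.** (a) Let $\lambda$ be an integer, and add an independent uniform on $[-\frac12,\frac12]$ to a Poisson$(\lambda)$ variable. The lattice Edgeworth expansion [19, §XVI.4] states that the standardized sum has distribution function
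$$1-\overline\Phi(z)+\frac{(1-z^2)\varphi(z)}{6\sqrt\lambda}+o(\lambda^{-1/2}),$$
uniformly in $z$. Its unstandardized quantile at level $1-\overline\Phi(z)$ is therefore $\lambda+z\sqrt\lambda+(z^2-1)/6+o(1)$.

Fix a real $c$ and a sign $\varsigma=\pm1$. Since $g\sqrt{\lambda_0}$ is dense modulo one, there are integers $\lambda_0\to\infty$ and
$$\lambda_1=\lambda_0+\varsigma\big(g\sqrt{\lambda_0}+c+o(1)\big).$$
Neyman–Pearson tests between these two Poisson laws are thresholds on the smoothed count. Comparing the two quantiles shows that the levels $(\alpha,\beta)$ are eventually unattainable if
$$c<\varsigma\Big(\frac{gz_\beta}2+\frac{z_\alpha^2-z_\beta^2}6\Big)=\varsigma\,\frac{(1-w)g^2}2.$$
On the other hand, if $c>\varsigma(1-w')g^2/2$, then eventually
$$\frac{(\lambda_1-\lambda_0)^2}{w'\lambda_0+(1-w')\lambda_1}\ge g^2.$$
When $w'\ne w$, we can choose $\varsigma$ and $c$ to meet both conditions.

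Fix such a pair $\lambda_0,\lambda_1$ and consider the two-letter laws $(\lambda_j/n,1-\lambda_j/n)$. They satisfy $nI_{w'}\ge g^2$. Under Poisson sampling the two counts are independent, and the two laws of the second count merge in total variation as $n\to\infty$. The levels remain unattainable for large $n$.

(b) Let $\mathcal X=\{-1,1\}\times\mathbb Q$, with coordinates $(Z,\xi)$. Put $v=10^{-4}$ and
$$\mathcal C=\{\mu:\mathbb E_\mu\xi^2\le v,\ \mathbb E_\mu\xi=\mathbb E_\mu Z\}.$$
Zero is an interior threshold, and Cauchy–Schwarz gives $V_0\le v$.

For small rational $G$ put $\eta=G^2/(4(v-G^2))$. Under both $p$ and $q$, let $\xi=G/2$ with probability $1-\eta$. Otherwise let $\xi=G/2-G/(2\eta)$ under $p$ and $\xi=G/2+G/(2\eta)$ under $q$. Let $Z$ be independent of $\xi$, with mean $0$ under $p$ and mean $G$ under $q$. Both laws belong to $\mathcal C$.

Suppose $m\le5.4v/G^2$. On the event that every $\xi_i$ equals $G/2$, only the $Z_i$ distinguish the laws. By Pinsker's inequality, the two errors of any test sum to at least
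$$(1-\eta)^m\Big(1-\sqrt{mG^2/2}\Big)\ge0.98\,e^{-1.35}-o(1)>\frac14.$$
Thus $m^\star>5.4v/G^2$ for small rational $G$, whereas $4z_{1/8}^2V_0<5.3v$. ∎
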